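\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{restated}{Theorem 3.1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bd}{\mathbf{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}

\title{A Short Convergence Proof for Graduated Optimisation\\ with Score-Based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based generative models provide a family of increasingly smooth regularisers for inverse problems. Fernsel, Kereta and Denker proved that a line search method which gradually removes this smoothing has only stationary limit points. Their proof is a reduction to the convergence theorem for gradient-like methods. In this work, we give a direct proof in two paragraphs, which replaces both the reduction and the cited theorem. It chooses one step size at the limit point and uses only continuity and the definition of the derivative. As in the original proof, the smoothing parameter must tend to its terminal value. A 1D toy example shows that the printed selection rule needs a small correction to ensure this.
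\end{abstract}

\section{Introduction}

In a linear inverse problem an image $\Bx\in\R^n$ is observed through noisy data $\By^\delta\approx\bA\Bx$. A variational reconstruction minimises the sum of a data term $\mathcal D(\bA\Bx,\By^\delta)$ and a regulariser. If the regulariser is learned, this objective is usually non-convex. Graduated optimisation \cite{blake} approaches such an objective through smoother surrogates, and Kobler and Pock \cite{kobler} observed that score-based generative models (SGMs) \cite{song} supply these surrogates.

Fernsel, Kereta and Denker \cite{fkd} combined this idea with an adaptive smoothing schedule and the Armijo rule \cite{armijo}. Their main result \cite[Theorem 3.2]{fkd} is that all limit points of the iteration are stationary for the target objective. They derive a bound on the search directions and a bound on the slopes, and then invoke the convergence theorem for gradient-like methods \cite[Theorem 8.9]{geiger}. More recent stationarity results for annealed plug-and-play methods \cite{hurault,park} concern other iterations. They assume coercivity, and in \cite{hurault} also gradients that are Lipschitz in $\Bx$, so they do not contain the result of \cite{fkd}.

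In this work, we prove that result without appealing to any convergence theorem. The ideas behind the proof are classical. Excluding a limit point by a uniform decrease of the objective near it is the principle of Polak's algorithm models \cite{polak}. Passing to the limit in the Armijo test with the trial step held fixed is a device used by Fliege and Svaiter \cite{fliege} in multicriteria optimisation, see also \cite{lapucci}. We apply that device to an accepted step instead of a rejected one. This is possible because the graduated directions converge along every convergent subsequence of iterates.

\section{Background}

\subsection{Graduated Optimisation}

Let $0<\tmin<\tmax$. The surrogates and the target objective are
\begin{equation}\label{eq:F}
F(\Bx,t)=\mathcal D(\bA\Bx,\By^\delta)+\alpha_t\mathcal R(\Bx,t),
\qquad f(\Bx)=F(\Bx,\tmin),
\end{equation}
where $t\in[\tmin,\tmax]$ is the smoothing level and $\alpha_t>0$. Levels are taken from a grid with
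\begin{equation}\label{eq:grid}
\tmax=t_1\ge t_2\ge\cdots,\qquad t_j\to\tmin.
\end{equation}
All gradients are with respect to $\Bx$. The assumptions of \cite{fkd} are that each $F(\cdot,t)$ is continuously differentiable and that, for some $L\ge0$,
\begin{equation}\label{eq:lip}
\|\alpha_t\nabla\mathcal R(\Bx,t)-\alpha_{t'}\nabla\mathcal R(\Bx,t')\|\le L|t-t'|
\end{equation}
for all $\Bx\in\R^n$ and $t,t'\in[\tmin,\tmax]$. The data term does not depend on $t$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:close}
\|\nabla F(\Bx,t)-\nabla f(\Bx)\|\le L(t-\tmin).
\end{equation}

\subsection{Score-based Generative Models}

An SGM perturbs a prior $\pi$ by a diffusion with Gaussian transition kernel. This yields the densities and regularisers
\begin{equation}\label{eq:sgm}
p_t(\Bx)=\int\mathcal N(\Bx;\gamma_t\Bx_0,\nu_t^2\mathbf I)\,\pi(d\Bx_0),
\qquad \mathcal R(\Bx,t)=-\log p_t(\Bx),
\end{equation}
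with $\gamma_t,\nu_t>0$. The convergence proof does not use this form, so $\mathcal R$ may also be a learned energy.

\section{Methods}

\subsection{Adaptive Smoothing Schedule}\label{sec:schedule}

Algorithm~\ref{alg} is Algorithm 2 of \cite{fkd} with the graduated directions written out. As in that paper, the convergence result concerns infinite runs, so there is no cap on the number of iterations.

\begin{algorithm}[ht]
\caption{\texttt{Graduated descent with Armijo steps}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Bx_1\in\R^n$, $c,\beta\in(0,1)$, $\varepsilon\ge0$; set $i=1$
\WHILE{$\|\nabla f(\Bx_i)\|>\varepsilon$}
\STATE Select $\tilde t_i\in[\tmin,\tmax]$ such that $\Bd_i=-\tilde t_i\nabla F(\Bx_i,\tilde t_i)$ has slope $s_i=\langle\nabla f(\Bx_i),\Bd_i\rangle<0$
\STATE Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ that passes the Armijo test $f(\Bx_i+\lambda\Bd_i)\le f(\Bx_i)+c\lambda s_i$
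\STATE Set $\Bx_{i+1}=\Bx_i+\lambda_i\Bd_i$ and increase $i$ by one
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The \emph{adaptive smoothing schedule} takes the largest remaining grid level that gives a negative slope. That is, $\tilde t_i=t_{j_i}$, where $j_0=0$ and
\begin{equation}\label{eq:schedule}
j_i=\min\bigl\{j>j_{i-1}:\ \langle\nabla f(\Bx_i),-t_j\nabla F(\Bx_i,t_j)\rangle<0\bigr\}.
\end{equation}
The selected levels form a subsequence of the grid, and therefore
\begin{equation}\label{eq:limit}
\tilde t_i\to\tmin.
\end{equation}

\begin{remark}\label{rem:reading}
The proof in \cite{fkd} states that the selected levels form a subsequence with limit $\tmin$, and it relies on this. The formula displayed there, however, has $t_j\le\tilde t_{i-1}$ in place of $j>j_{i-1}$. Read literally, it allows one level to be reused forever, and the conclusion can then be false (Section~\ref{sec:toy}). We prove the theorem for \emph{every} selection that satisfies \eqref{eq:limit}. Remark~\ref{rem:stall} treats the remaining runs of the literal rule.
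\end{remark}

Both searches terminate. By \eqref{eq:close}, the inner product in \eqref{eq:schedule} tends to $-\tmin\|\nabla f(\Bx_i)\|^2<0$ as $j\to\infty$, so $j_i$ exists. Next, for any $\Bx,\Bd\in\R^n$ with $s=\langle\nabla f(\Bx),\Bd\rangle<0$ we have
\begin{equation}\label{eq:armijo}
f(\Bx+\lambda\Bd)<f(\Bx)+c\lambda s\qquad\text{for all sufficiently small }\lambda>0,
\end{equation}
because $(f(\Bx+\lambda\Bd)-f(\Bx))/\lambda\to s<cs$. Hence $\lambda_i$ exists.

\subsection{Stationarity of Limit Points}

Inequality \eqref{eq:armijo} is needed just to define the algorithm. Applying it once more, at a limit point, gives the convergence result.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{fkd}}]\label{thm}
Let $F$ and $f$ be as in \eqref{eq:F} with $\tmin>0$. Suppose that each $F(\cdot,t)$ is continuously differentiable and that \eqref{eq:lip} holds. Let Algorithm~\ref{alg} generate $\{\Bx_i\}_{i\in\N}$ with the adaptive smoothing schedule, or with any other selection satisfying \eqref{eq:limit}. Then $\nabla f(\Bx^*)=0$ at each limit point $\Bx^*$ of $\{\Bx_i\}_{i\in\N}$.
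\end{theorem}

A step size that passes the Armijo test strictly at $\Bx^*$ also passes it at late iterates near $\Bx^*$. The next iterate then has a value below $f(\Bx^*)$, which is impossible for a decreasing sequence of values with limit $f(\Bx^*)$. The Appendix gives this argument in full.

\section{1D Toy Example}\label{sec:toy}

This example justifies Remark~\ref{rem:reading} and is not needed for the proof. Take $n=1$, $\bA=1$, $\By^\delta=0$, the data term $x^2/2$ and $\alpha_t=1$. The prior $\pi=\mathcal N(2,1)$ and the diffusion $dx_t=-x_t\,dt+\sqrt2\,dw_t$ give $p_t=\mathcal N(2e^{-t},1)$. Thus $\nabla\mathcal R(x,t)=x-2e^{-t}$, condition \eqref{eq:lip} holds with $L=2$, and
\[
F(x,t)=(x-e^{-t})^2+C_t
\]
with $C_t$ independent of $x$. Choose $\tmax=1/4$, $\tmin=1/8$, $c=1/2$, any $\beta\in(0,1)$ and any grid \eqref{eq:grid}. Write $a=e^{-1/4}$ and $b=e^{-1/8}$, so that $a<b$, and let $\varepsilon\le2(b-a)$.

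At a point $x<a$ the level $\tmax$ gives the direction $d=(a-x)/2>0$, with slope $s=-2(b-x)d<0$. Since $d\le b-x$,
\[
f(x+d)-f(x)=s+d^2\le s/2,
\]
so the step $\lambda=1$ is accepted, and again $x+d<a$. The algorithm does not stop, as $|f'(x)|>2(b-a)$. Started at $x_1=0$, the literal rule therefore selects $\tmax$ in every iteration and produces
\[
x_i=(1-2^{1-i})\,a\to a,\qquad f'(a)=2(a-b)\ne0.
\]
Hence \eqref{eq:limit} cannot be omitted, even for a Gaussian prior.

\section{Discussion}

The proof in \cite{fkd} has two layers. The first shows, by two chains of estimates, that along a subsequence converging to a non-stationary point the directions are bounded and the slopes stay below a negative constant. The second is the cited theorem on gradient-like methods. Its usual proof (see \cite[Proposition 1.2.1]{bertsekas}) shows that the step sizes tend to zero, applies the mean value theorem to the last rejected step, and extracts a further subsequence of directions. The variant in \cite{fliege} avoids the mean value theorem, but it distinguishes vanishing from non-vanishing step sizes and takes two successive limits in the rejected inequality.

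In our proof the single limit $\Bd_i\to-\tmin\nabla f(\Bx^*)$ replaces the first layer, and one use of \eqref{eq:armijo} replaces the second. No rejected step is examined, and there is no case distinction or further subsequence.

The same lines show more. For any continuously differentiable $f$ and any directions with $s_i<0$, the Armijo iterates satisfy
\begin{equation}\label{eq:general}
(\Bx_i,\Bd_i)\to(\Bx^*,\Bd^*)\text{ along a subsequence}
\quad\Longrightarrow\quad\langle\nabla f(\Bx^*),\Bd^*\rangle=0.
\end{equation}
Indeed, the limiting slope is non-positive, and the proof excludes a negative value without using the formula for $\Bd^*$. We note two consequences.

\begin{remark}\label{rem:stall}
Under the literal rule of Remark~\ref{rem:reading} the levels $\tilde t_i$ are non-increasing and lie in the grid. They either tend to $\tmin$ or are eventually equal to some $\bar t>\tmin$. In the first case Theorem~\ref{thm} applies. In the second, \eqref{eq:general} gives $\langle\nabla f(\Bx^*),\nabla F(\Bx^*,\bar t)\rangle=0$ at each limit point. By Section~\ref{sec:toy}, this cannot be improved to $\nabla f(\Bx^*)=0$.
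\end{remark}

\begin{remark}
Condition \eqref{eq:lip} is used only to pass to limits in $\nabla F$, so joint continuity of $\nabla F$ in $(\Bx,t)$ can replace it. For the regulariser \eqref{eq:sgm} this holds for every prior $\pi$, provided the data term is continuously differentiable and $\alpha_t,\gamma_t,\nu_t$ are continuous and positive on $[\tmin,\tmax]$. The Gaussian kernel and its gradient are then bounded uniformly in $(\Bx,\Bx_0,t)$, so $p_t(\Bx)>0$ and $\nabla p_t(\Bx)$ are jointly continuous by dominated convergence. In contrast, \eqref{eq:lip} already fails for $p_t=\mathcal N(0,1+t)$ and $\alpha_t=1$, where $\nabla\mathcal R(x,t)=x/(1+t)$.
\end{remark}

\section{Conclusion}

We have given a direct proof that graduated descent with Armijo steps has only stationary limit points. It rests on the same inequality that makes the line search terminate. Apart from descent, all it asks of the schedule is that the selected levels tend to $\tmin$, and advancing the grid index in every iteration guarantees this.

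\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm}}

\begin{restated}
Let $F$ and $f$ be as in \eqref{eq:F} with $\tmin>0$. Suppose that each $F(\cdot,t)$ is continuously differentiable and that \eqref{eq:lip} holds. Let Algorithm~\ref{alg} generate $\{\Bx_i\}_{i\in\N}$ with levels $\tilde t_i\to\tmin$, for instance those of the adaptive smoothing schedule. Then $\nabla f(\Bx^*)=0$ at each limit point $\Bx^*$ of $\{\Bx_i\}_{i\in\N}$.
\end{restated}

\begin{proof}
Let $\Bx_i\to\Bx^*$ along an infinite set $K\subseteq\N$. All limits below are taken along $K$. The whole sequence $\{f(\Bx_i)\}_{i\in\N}$ is decreasing and $f$ is continuous, so $f(\Bx_i)\ge f(\Bx^*)$ for every $i\in\N$. From \eqref{eq:close}, $\tilde t_i\to\tmin$ and the continuity of $\nabla f$ we get
\[
\Bd_i\to\Bd^*:=-\tmin\nabla f(\Bx^*),
\qquad
s_i\to s^*:=\langle\nabla f(\Bx^*),\Bd^*\rangle=-\tmin\|\nabla f(\Bx^*)\|^2.
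\]

Suppose that $s^*<0$. By \eqref{eq:armijo} we can fix $\lambda\in\{1,\beta,\beta^2,\dots\}$ with
\[
f(\Bx^*+\lambda\Bd^*)<f(\Bx^*)+c\lambda s^*.
\]
By continuity, $f(\Bx_i+\lambda\Bd_i)<f(\Bx_i)+c\lambda s_i$ for all large $i\in K$. For these $i$ the step $\lambda$ passes the Armijo test, so $\lambda_i\ge\lambda$. Since $s_i<0$,
\[
f(\Bx^*)\le f(\Bx_{i+1})\le f(\Bx_i)+c\lambda_i s_i\le f(\Bx_i)+c\lambda s_i.
\]
The right-hand side tends to $f(\Bx^*)+c\lambda s^*<f(\Bx^*)$, a contradiction. Hence $s^*=0$, that is, $\nabla f(\Bx^*)=0$.
\end{proof}

\end{document}
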